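\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ANY}{\mathsf{ANY}}
\newcommand{\PIG}{\mathsf{PIG}}
\newcommand{\LAST}{\mathsf{LAST}}
\newcommand{\ONE}{\mathsf{ONE}}
\newcommand{\prot}{\mathsf{P}}
\newcommand{\Exp}{\mathit{Exp}}
\newcommand{\Two}{\mathit{Two}}

\title{How many calls until everyone knows\\ that everyone knows?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gossip problem, $n$ agents share secrets by pairwise calls. A super expert is an agent who knows that all agents have all secrets. Van Ditmarsch, Gattinger and Ramezanian showed that $3n-4$ calls can make everyone a super expert if super experts are engaged, that is, stop making and answering calls. They conjectured that this is optimal for the protocol that allows any call. We prove this for $n\geq 4$ without a global clock, and for $n\geq5$ even with one. Without engaged agents, we show that the optimum with a clock is $n-3+\binom n2$ for all $n\geq3$, exactly one below the known optimum without a clock. We then give another commonly known protocol that has a terminating execution of at most $3n-5$ calls, and that needs neither a clock nor engaged agents. Without a clock, every commonly known protocol needs at least $3n-6$ calls for $n\geq4$. We also settle the remaining termination question of these authors, for the protocol Possible Information Growth.
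\end{abstract}

\section{Introduction}

In the gossip problem each of $n$ agents starts with one secret. Any two agents can have a telephone call, in which they tell each other all the secrets they have, and nothing else. An agent who has all secrets is an \emph{expert}. An agent who knows that all agents are experts is a \emph{super expert}. We ask for the least number of calls after which everyone can be a super expert. The answer depends on whether the agents have a global clock (synchrony) or not (asynchrony), on what they know about the protocol, and on whether super experts still answer the telephone.

\paragraph*{Survey of related work}
For $n\geq 4$, making everyone an expert takes $2n-4$ calls \cite{Tijdeman,BakerShostak}. If messages may also contain knowledge about knowledge, then $3n-6$ calls are sufficient \cite{HerzigMaffre} and necessary \cite{Cooper} to make everyone a super expert.

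Van Ditmarsch, Gattinger and Ramezanian \cite{DGR} studied this goal when messages contain only secrets. For the protocol $\ANY$, which allows every call, they gave a solution with $n-2+\binom n2$ calls. They then introduced \emph{engaged agents}: it is common knowledge that super experts neither make nor answer calls, so that a missed call informs the caller. This reduces the number of calls to $3n-4$, and they conjectured that this is minimal for asynchronous $\ANY$. They also found that a clock shortens the solution for three and four agents, and left this open from five agents on. Finally, they left open whether the protocol $\PIG$ (Possible Information Growth) always reaches the goal when it is commonly known and there are engaged agents.

Van Ditmarsch and Gattinger \cite{Lucky} later settled asynchronous $\ANY$ without engaged agents. There, $2n-3$ calls are optimal for one super expert, $n-2+\binom n2$ calls are optimal for all, and it is never the case that everyone knows that everyone is a super expert. To our knowledge, the three questions above have remained open.

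We take from \cite{Lucky} the term \emph{lucky}, for an agent who finds out indirectly that another is an expert, and the strategy of proving lower bounds by limiting luck. The semantics of commonly known protocols, in which the mere occurrence of a call is informative, comes from \cite{Strengthening}.

\paragraph*{Our contribution}
We work in the semantics of \cite{DGR}. As there, the numbers of calls below refer to shortest executions.
\begin{itemize}
\item For $\ANY$ with engaged agents the optimum is $3n-4$, asynchronously for $n\geq4$ and synchronously for $n\geq5$. Both thresholds are sharp (Theorem~\ref{thm:engaged}).
\item For synchronous $\ANY$ without engaged agents the optimum is $n-3+\binom n2$, for all $n\geq3$ (Theorem~\ref{thm:sync}).
\item A different symmetric protocol, when commonly known, reaches the goal in all fair executions and can do so asynchronously within $3n-5$ calls, with or without engaged agents (Theorem~\ref{thm:last}). For $n\geq4$, no commonly known asynchronous protocol needs fewer than $3n-6$ (Theorem~\ref{thm:general}).
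\item Known $\PIG$ with engaged agents reaches the goal in all fair executions (Theorem~\ref{thm:pig}).
\end{itemize}
On the way we extend the other two results of \cite{Lucky} to synchrony, for $n\geq4$. The lower bounds for $\ANY$ rest on one observation: even with a clock, an agent can only be lucky about the first three experts.

\paragraph*{Examples}
Take five agents with a clock, and the calls
\[ ab;ac;ad;ae;ed;ab;ac. \]
In the fifth call $d$ sees that $e$ is already an expert. Only $a$ could have passed on the secret of $d$, and only in the fourth call. So $d$ knows that $a$ is an expert. In the last two calls $a$ sees that $b$ and $c$ have learnt nothing since she first called them. So the fifth call was between $d$ and $e$, and $a$ knows that $d$ is an expert. Hence $a$ and $d$ need not speak again, and after $eb;ec;db;dc;bc$ everyone is a super expert. These are twelve calls, where thirteen are needed without a clock. We will see that a second such saving is impossible.

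Now remove the clock, and consider
\[ ab;ac;ad;ae;ad;ac;ab. \]
After this $a$ is a super expert, and four missed calls to $a$ give a solution with $3n-4=11$ calls. But suppose that $a$ is known to return to her first partner only when all the others are experts. Then $b$ is already a super expert as well, and three missed calls are enough. This is the idea behind the bound $3n-5$.

\paragraph*{Outline}
Section~\ref{sec:basic} recalls the semantics, analyses luck, and treats synchronous $\ANY$. Section~\ref{sec:engaged} treats $\ANY$ with engaged agents. Section~\ref{sec:known} is about other commonly known protocols. Section~\ref{sec:conclusion} gives an overview. Appendix~A determines what engaged agents save when calls are made at random.

\section{Optimal gossip for super experts}\label{sec:basic}

\subsection{Syntax and semantics}

Let $A$ be a set of $n\geq3$ agents. A \emph{call} $ab$ has a caller $a$ and a callee $b\neq a$. A call \emph{between} $a$ and $b$ is $ab$ or $ba$. Call sequences $\sigma,\tau,\rho$ are finite unless stated otherwise. We write $\sigma;\tau$ for concatenation and $|\sigma|$ for length. The set of secrets of $a$ after $\sigma$ is $I^\sigma_a\subseteq A$. Initially it is $\{a\}$, and in a call both agents obtain the union of the sets that they \emph{bring} to it.

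\begin{definition}[Views]
The \emph{asynchronous view} of $a$ in $\sigma$ lists, in order, the calls involving $a$, each with the set of secrets that the other agent brings. The \emph{synchronous view} also contains the positions of these calls and the length $|\sigma|$. We write $\sigma\sim_a\tau$ if the asynchronous views are equal, and $\sigma\approx_a\tau$ if the synchronous views are equal.
\end{definition}

These are the relations that \cite{DGR} defines inductively.

\begin{definition}[Language and semantics]
Formulas are built from atoms $S_ab$ and $Cab$ with Boolean connectives and operators $K_a$. We let $\sigma\models S_ab$ iff $b\in I_a^\sigma$, and $\sigma\models Cab$ iff $ab$ occurs in $\sigma$. We let $\sigma\models K_a\varphi$ iff $\tau\models\varphi$ for all $\tau\sim_a\sigma$ (asynchrony), or for all $\tau\approx_a\sigma$ (synchrony). We abbreviate
\[ \hat K_a\varphi:=\neg K_a\neg\varphi,\quad E\varphi:=\bigwedge_{a}K_a\varphi,\quad \Exp_a:=\bigwedge_b S_ab,\quad \Exp_A:=\bigwedge_a\Exp_a. \]
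A sequence is \emph{successful} if it satisfies $\Exp_A$, and \emph{super-successful} if it satisfies $E\Exp_A$.
\end{definition}

A statement that mentions neither synchrony nor asynchrony holds for both. We use the following facts freely. As ${\approx_a}\subseteq{\sim_a}$, an agent who knows $\Exp_b$ asynchronously also knows it synchronously. Once true, $K_a\Exp_b$ remains true, because any sequence indistinguishable from $\sigma;\rho$ has a prefix indistinguishable from $\sigma$. A successful sequence has at least $2n-4$ calls if $n\geq4$ \cite{Tijdeman,BakerShostak}, and at least three calls if $n=3$.

\subsection{Lucky agents}

\begin{definition}[Meeting and luck]
An \emph{expert call} is a call after which both agents involved are experts. Two agents have \emph{met} in $\sigma$ if $\sigma$ contains an expert call between them. Agent $a$ is \emph{lucky about} $b\neq a$ after $\sigma$ if $\sigma\models K_a\Exp_b$ although they have not met.

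The two agents in the first expert call are the \emph{founders}. Suppose that at some moment there are exactly three experts, namely the founders $p,q$ and an agent $r$ who became an expert in a call with $q$. Then $\{p,r\}$ is the \emph{special pair}. If there is no such moment, there is no special pair.
\end{definition}

Agents who have met know that they are both experts. The calls up to and including the first expert call form a connected graph on $A$, so at least $n-2$ calls precede the first expert call. Suppose that exactly $n-2$ do, forming a sequence $\rho$. Then the graph of $\rho$ has two components $P$ and $Q$, which contain the founders $p$ and $q$ respectively. After $\rho$ every agent has only secrets from her own component, and
\begin{equation}\label{eq:tight}
I^\rho_p=P,\qquad I^\rho_q=Q .
\end{equation}

The first lemma says that one expert can take over the calls of others without an observer noticing. With a clock we need a second expert, to fill the time with calls that the observer cannot detect.

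\begin{lemma}\label{lem:standin}
Let $\sigma=\sigma_1;\sigma_2$, let $a\in A$ and $B\subseteq A\setminus\{a\}$, and let $\tau_1$ be a call sequence. Assume that
\begin{itemize}
\item all agents in $B$ are experts after $\sigma_1$, and none has a call with $a$ in $\sigma_2$;
\item $I^{\tau_1}_x=I^{\sigma_1}_x$ for all $x\notin B$;
\item $u\notin B\cup\{a\}$ is an expert after $\sigma_1$.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item[(a)] If $\tau_1\sim_a\sigma_1$, there is a $\tau_2$ involving no agent of $B$ with $\tau_1;\tau_2\sim_a\sigma$.
\item[(b)] If $\tau_1\approx_a\sigma_1$ and $v\notin\{a,u\}$ is an expert after $\sigma_1$, there is a $\tau_2$ involving no agent of $B\setminus\{v\}$ with $\tau_1;\tau_2\approx_a\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We obtain $\tau_2$ from $\sigma_2$. Calls involving no agent of $B$ are kept. A call between an agent of $B$ and an agent $x$ who is not yet an expert at that point of $\sigma$ is replaced by $ux$. Note that $x\notin B\cup\{a,u\}$. Every other call involving $B$ is between two experts of $\sigma$. For (a) we delete it, and for (b) we replace it by $uv$.

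By induction, each agent outside $B$ has the same secrets at corresponding points of $\sigma_1;\sigma_2$ and $\tau_1;\tau_2$. Indeed, a kept call has the same effect in both. A call $ux$, like the call it replaces, just makes $x$ an expert. The remaining calls change nothing outside $B$. All calls involving $a$ are kept, and her partners in them are outside $B$. So her view is the same.
\end{proof}

The asynchronous half of the next lemma is a version of the analysis of luck in \cite{Lucky}. The point for us is how little a clock adds.

\begin{lemma}\label{lem:luck}
If $a$ is lucky about $b$ after $\sigma$, then one of the following holds:
\begin{enumerate}
\item[(i)] $b$ is a founder and $a$ is not;
\item[(ii)] the setting is synchronous, $a$ is a founder, and $\{a,b\}$ is the special pair.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\sigma=\rho;\kappa;\sigma_2$, where $\kappa$ is the call in which $b$ becomes an expert, and let $c$ be the other agent in $\kappa$. As $a$ and $b$ have not met, $c\neq a$ and there is no call between $a$ and $b$ in $\sigma_2$. Let $Z$ be the set of agents other than $a$ who are experts after $\rho$. We apply Lemma~\ref{lem:standin} with $\sigma_1=\rho;\kappa$ and $B=\{b\}$.

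Suppose that there is a $z\in Z\setminus\{c\}$. Take $\tau_1=\rho;zc$, $u=z$ and $v=c$. Part (b) gives a $\tau\approx_a\sigma$ after which $b$ is not an expert, a contradiction. So $Z\subseteq\{c\}$.

There is never exactly one expert. Hence, if $Z=\emptyset$, then $\kappa$ is the first expert call and (i) holds. If $Z=\{c\}$, then the experts after $\rho$ are exactly $a$ and $c$. So they are the founders, and $\{a,b\}$ is the special pair. Asynchronously this case cannot occur, as part (a) with $\tau_1=\rho$ and $u=c$ gives a $\tau\sim_a\sigma$ after which $b$ is not an expert.
\end{proof}

\begin{corollary}\label{cor:pairs}
In a super-successful sequence any two agents have met, except possibly, under synchrony, the special pair.
\end{corollary}
\begin{proof}
Two agents who have not met are lucky about each other, and case (i) cannot hold in both directions.
\end{proof}

With a clock an agent can be lucky about both founders. An example from \cite{DGR} with four agents is agent $a$ after $ab;ac;cd;ab$. In Section~\ref{sec:engaged} we need two restrictions on such double luck.

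\begin{lemma}\label{lem:double}
Let $\sigma$ be successful, and let $a$ be lucky about both founders after $\sigma$.
\begin{enumerate}
\item[(a)] At least $n-1$ calls of $\sigma$ are not expert calls.
\item[(b)] Suppose that no non-founder becomes an expert in a call with a founder. Then, among the calls before the first expert call, the last one that involves a founder also involves $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume synchrony. Let $p,q$ be the founders. Agent $a$ is not a founder, and has no call with a founder from the first expert call on.

(a) Suppose not. Then $\sigma=\rho;\pi;\kappa;\sigma_2$, where $\rho$ is as in \eqref{eq:tight}, $\pi$ consists of $t\geq1$ calls between $p$ and $q$, and $\kappa$ is an expert call between another pair. Let $\sigma_1=\rho;\pi;\kappa$. We write $(xy)^t$ for $t$ copies of the call $xy$.

First let $\kappa$ be between a founder and a non-founder $r$. Then $r\neq a$, and by symmetry we may assume $r\in P$. Let $\tau_1=\rho;(pr)^t;qr$. Then $\tau_1\approx_a\sigma_1$. After $\tau_1$, agents $q$ and $r$ are experts and $p$ has only $P$. Apply Lemma~\ref{lem:standin}(b) with $B=\{p\}$, $u=q$ and $v=r$.

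Next let $\kappa$ be between two non-founders. As it is an expert call, one of them brings $P$ and the other brings $Q$. One of them, say $s$, differs from $a$, and by symmetry we may assume that $s$ brings $Q$. Let $\tau_1=\rho;(qs)^t;\kappa$. The calls $qs$ change nothing, so $\tau_1\approx_a\sigma_1$, also if $a$ is involved in $\kappa$. Apply Lemma~\ref{lem:standin}(b) with $B=\{p,q\}$, $u=s$ and $v=q$.

In both cases we get a $\tau\approx_a\sigma$ after which $p$ has only $P$. This is a contradiction.

(b) The call in question exists because $n\geq3$. Say it is between the founder $p$ and $x$. Then $x\neq q$, as otherwise $p$ and $q$ would bring equal sets to the first expert call. Suppose that $x\neq a$. Obtain $\tau$ from $\sigma$ by replacing, from the first expert call on, every call that involves a founder by $px$.

By assumption, the replaced calls do not change the secrets of any non-founder in $\sigma$. The new calls do not do so in $\tau$, since $p$ speaks only to $x$ and so never has a secret that $x$ lacks. Hence non-founders have the same secrets throughout both sequences. Neither the old nor the new calls involve $a$, so $\tau\approx_a\sigma$. But $q$ is not an expert after $\tau$, a contradiction.
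\end{proof}

\subsection{Results for the protocol ANY}

The protocol $\ANY$ permits all call sequences. We first show that a clock saves exactly one call.

\begin{theorem}\label{thm:sync}
For $n\geq3$, the shortest super-successful sequences of synchronous $\ANY$ have $n-3+\binom n2$ calls.
\end{theorem}
\begin{proof}
At least $n-2$ calls precede the first expert call, and by Corollary~\ref{cor:pairs} there are at least $\binom n2-1$ expert calls. This gives the lower bound.

For the upper bound, name the agents $p,q,r,x_1,\dots,x_{n-3}$. Let $\sigma$ begin with
\[ px_1;\dots;px_{n-3};\quad pr;\ pq;\ qr;\quad px_1;\dots;px_{n-3}. \]
Now everyone is an expert. Continue with all calls $qx_i$, all calls $rx_i$, and all calls $x_ix_j$ with $i<j$. From position $n-1$ on, $\sigma$ consists of one expert call for each pair other than $\{p,r\}$. So it has the stated length, and it remains to show that $p$ and $r$ are lucky about each other.

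Let $\tau\approx_r\sigma$. After call $n-2$ of $\tau$, only $p$ and $r$ have the secret of $r$. Agent $r$ is not involved in call $n-1$, and $q$ brings all secrets to call $n$. So call $n-1$ is an expert call between $p$ and $q$. Hence $\sigma\models K_r\Exp_p$.

Let $\tau\approx_p\sigma$. The first $2n-3$ calls of $\tau$ are those of $\sigma$, except possibly call $n$, which does not involve $p$. Each $x_i$ has the set $\{p,x_1,\dots,x_i\}$ before call $n$, and brings the same set to the second call $px_i$. Suppose that call $n$ involves some $x_i$, and take $i$ least. The other agent is $q$, $r$, or some $x_j$ with $j>i$. So $x_i$ learns a new secret, which is impossible. Thus call $n$ is between $r$ and the expert $q$. Hence $\sigma\models K_p\Exp_r$.
\end{proof}

Under asynchrony the same count gives the lower bound $n-2+\binom n2$ of \cite{Lucky}. We next extend the unsatisfiability result of that paper to synchrony.

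\begin{theorem}\label{thm:limit}
Assume synchrony and $n\geq4$. No call sequence satisfies $EE\Exp_A$.
\end{theorem}
\begin{proof}
Suppose that $\sigma\models EE\Exp_A$. Choose $a$ in the special pair if there is one, and arbitrarily otherwise. Let $u,v$ be the first two agents other than $a$ to become experts, with ties broken arbitrarily. Obtain $\tau$ by replacing by $uv$ every call between two agents other than $a$ who are both already experts. At such a moment $u$ and $v$ are experts too. So all agents have the same secrets throughout $\sigma$ and $\tau$, the special pair is unchanged, and $\tau\approx_a\sigma$. Hence $\tau\models E\Exp_A$, and by Corollary~\ref{cor:pairs} all $\binom{n-1}2$ pairs in $A\setminus\{a\}$ have met in $\tau$.

Consider an expert call of $\tau$ within $A\setminus\{a\}$ that involves some $w\notin\{u,v\}$. By construction, someone becomes an expert in it. If $w$ was already an expert, then so were $u$ and $v$. So in any case an agent outside $\{a,u,v\}$ becomes an expert in this call. There are therefore at most $n-3$ such calls, and $\binom{n-1}2\leq n-2$. This is false for $n\geq4$.
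\end{proof}

The theorem fails for three agents with a clock, who always know the whole sequence up to the direction of calls.

\section{Engaged agents}\label{sec:engaged}

\subsection{Syntax and semantics --- known protocols and engaged agents}

A \emph{protocol} $\prot$ gives a condition $\prot_{ab}$ for each call $ab$. Conditions are evaluated as in Section~\ref{sec:basic}. As in \cite{DGR}, protocols are required to be \emph{epistemic}: the truth of $\prot_{ab}$ depends only on the view of $a$. A protocol is \emph{symmetric} if its conditions are invariant under renaming the agents. A sequence is \emph{$\prot$-permitted} if $\prot_{ab}$ holds just before each of its calls $ab$. In particular, $\ANY_{ab}:=\top$.

\begin{definition}[Known protocols]
The \emph{executions} of \emph{known $\prot$} are the $\prot$-permitted sequences. For such a sequence, $\sigma\models K^\prot_a\varphi$ iff $\varphi$ holds after all $\prot$-permitted sequences in which $a$ has the same view as in $\sigma$. Agent $a$ is a super expert if $K_a^\prot\Exp_A$ holds.
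\end{definition}

Note that $K_a\Exp_A$ implies $K^\prot_a\Exp_A$, and that $K^\ANY_a$ is $K_a$.

\begin{definition}[Engaged agents]\label{def:engaged}
In \emph{known $\prot$ with engaged agents}, a call $ab$ is permitted if $\prot_{ab}$ holds and $a$ is not engaged. It is \emph{missed} if $b$ is engaged. The \emph{executions} are the sequences of permitted calls. Two executions are indistinguishable for $a$ if she has the same view in both, and the same calls in that view are missed. Agent $a$ is \emph{engaged}, or a super expert, after an execution if all executions that she cannot distinguish from it are successful.
\end{definition}

This is the semantics of \cite[Section 4]{DGR}, stated in terms of views. A missed call is always between two experts, so we can treat it as an expert call like any other. In both settings an execution is \emph{super-successful} if all agents are super experts after it.

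Definition~\ref{def:engaged} is circular, since engagement and indistinguishability refer to each other. The next lemma removes the circle.

\begin{lemma}\label{lem:unfold}
Agent $a$ is engaged after an execution $\sigma$ iff she is involved in a missed call of $\sigma$ or $\sigma\models K^\prot_a\Exp_A$.
\end{lemma}
\begin{proof}
Nobody is engaged after an unsuccessful execution. By induction on length, the unsuccessful executions are therefore exactly the unsuccessful $\prot$-permitted sequences, and they contain no missed calls. If $a$ is involved in a missed call, she can distinguish $\sigma$ from all of them. Otherwise, she can do so iff none of them gives her the same view, that is, iff $\sigma\models K^\prot_a\Exp_A$.
\end{proof}

The lemma determines engagement by recursion on the length of $\sigma$, and the same argument shows that the result satisfies Definition~\ref{def:engaged}. It also follows that engaged agents remain engaged.

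\subsection{Results for the protocol ANY}

Knowing that the first super expert costs $2n-3$ calls is not enough for a lower bound of $3n-4$, because an answered call can create several super experts at once. We show that $k$ super experts nevertheless cost at least $2n-4+k$ calls, with one exception. The proposition is about the semantics of Section~\ref{sec:basic}, and is phrased so that it will not count missed calls.

\begin{proposition}\label{prop:count}
Let $n\geq4$, let $\sigma$ be a call sequence, and let $G$ be a set of $k\geq1$ agents. For each $a\in G$ let $\sigma^a$ be a prefix of $\sigma$ with $\sigma^a\models K_a\Exp_A$. Say that a call of $\sigma$ is \emph{relevant} if it is made while some agent is not an expert, or if it involves some $a\in G$ and lies in $\sigma^a$.

Then $\sigma$ has at least $2n-4+k$ relevant calls, unless the setting is synchronous, $n=4$ and $k\geq3$. In that case it has at least $2n-5+k$.
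\end{proposition}
\begin{proof}
Each $\sigma^a$ is successful, so it has the same founders $p,q$, the same special pair and the same non-expert calls as $\sigma$. There are $m=n-2\geq2$ non-founders. Let $G$ contain $i$ founders and $j$ non-founders. Let
\begin{itemize}
\item $m+d$ be the number of non-expert calls, so that $d\geq0$;
\item $g$ be the number of relevant expert calls between a founder and a non-founder;
\item $h$ be the number of relevant expert calls between two non-founders.
\end{itemize}
All non-expert calls are relevant, and so is every call in which someone becomes an expert. Counting the first expert call as well, there are at least $m+d+1+g+h$ relevant calls. So we aim to show
\begin{equation}\label{eq:goal}
d+g+h\ \geq\ m-1+i+j .
\end{equation}
If $a\in G$ is not lucky about $b\neq a$ after $\sigma^a$, there is a relevant expert call between them. By Lemma~\ref{lem:luck}, no non-founder is lucky about another. Hence
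\begin{equation}\label{eq:h}
h\ \geq\ (m-1)+(m-2)+\dots+(m-j),
\end{equation}
where the sum has $j$ terms.

\emph{Case 1: $i=0$.} Then $j\geq1$ and $h\geq m-1$. If $d=0$, then by Lemma~\ref{lem:double}(a) each $a\in G$ has met a founder in $\sigma^a$. So $g\geq j$, and \eqref{eq:goal} holds. If $d\geq1$ and $j=1$, then \eqref{eq:goal} is immediate.

Now let $d\geq1$ and $j\geq2$. If $g=0$, Lemma~\ref{lem:double}(b) applies to every $a\in G$ and $\sigma^a$. It puts $j$ non-founders and a founder into a single call, which is impossible. So $g\geq1$. All terms in \eqref{eq:h} except possibly the last are positive, so $h\geq(m-1)+(j-2)$. Again \eqref{eq:goal} holds.

\emph{Case 2: $i\geq1$.} Say $p\in G$. By Lemma~\ref{lem:luck}, each non-founder has met $p$ in $\sigma^p$ or became an expert in a call with $q$. So $g\geq m$. If $i=2$, then of the $2m$ pairs of a founder and a non-founder only the special pair can lack a relevant expert call, so $g\geq2m-1\geq m+1$. Either way $g\geq m-1+i$.

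By \eqref{eq:h} we have $h\geq j$ if $j<m$, and $h\geq\binom m2\geq j$ if $j=m\geq3$. So \eqref{eq:goal} holds unless $j=m=2$. In that case $n=4$, $k\geq3$ and $h\geq1$, so \eqref{eq:goal} fails by at most one. This completes the proof for synchrony.

\emph{The remaining case: asynchrony, $j=m=2$ and $p\in G$.} Let $r,s$ be the non-founders. Founders are now never lucky, so $g\geq2i$. Hence \eqref{eq:goal} can only fail if $i=1$, $d=0$, $g=2$ and $h=1$. Assume this. Both calls counted by $g$ involve $p$. So $r$ is lucky about $q$ after $\sigma^r$, and $s$ is lucky about $q$ after $\sigma^s$.

Both prefixes begin with $\sigma_1=\rho;\pi;\kappa$, where $\rho$ has two calls and is as in \eqref{eq:tight}, $\pi$ consists of calls between $p$ and $q$, and $\kappa$ is an expert call between another pair. As $\kappa$ is relevant, it does not involve $q$. We will find $a\in\{r,s\}$ and $\tau_1\sim_a\sigma_1$ such that after $\tau_1$ agent $q$ is not an expert, while the other agents have the same secrets as after $\sigma_1$. Then Lemma~\ref{lem:standin}(a), applied to $\sigma^a$ with $B=\{q\}$ and $u=p$, contradicts that $a$ is lucky about $q$.

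If $\kappa$ is between $r$ and $s$, take $a=r$ and $\tau_1=\rho;\kappa;sp$. Otherwise we may assume that $\kappa$ is between $p$ and $r$, and we take $a=s$. If $I^\rho_r\neq P$, then $Q\cup I^\rho_r\neq A$, and $\tau_1=\rho;qr;pr$ works. If $I^\rho_r=P$, there are two possibilities. Either $P=\{p,r\}$ and $Q=\{q,s\}$, or $P=\{p,r,s\}$ and the second call of $\rho$ is between $p$ and $r$. In both, $s$ is involved in exactly one call $\lambda$ of $\sigma_1$, and both agents bring only their own secret to it. Choose $y\in\{p,r\}$ not involved in $\lambda$. Then $\tau_1=\lambda;qy;pr$ works.
\end{proof}

\begin{corollary}\label{cor:one}
For $n\geq4$, the least number of calls after which some agent is a super expert in synchronous $\ANY$ is $2n-3$.
\end{corollary}
\begin{proof}
For the lower bound take $k=1$. For the upper bound, as in \cite{DGR}, let one agent call all the others, and then once more all but the last. She has then met everyone.
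\end{proof}

We can now prove the conjecture of \cite{DGR}, together with its synchronous counterpart.

\begin{theorem}\label{thm:engaged}
The shortest super-successful executions of $\ANY$ with engaged agents have $3n-4$ calls, asynchronously for $n\geq4$ and synchronously for $n\geq5$. The remaining values are $4$ for $n=3$ asynchronously, and $3$ for $n=3$ and $7$ for $n=4$ synchronously.
\end{theorem}
\begin{proof}
We begin with the lower bounds. Let $n\geq4$, and let $\sigma$ be a super-successful execution. Let $G$ be the set of agents who are not the caller in any missed call, and let $k=|G|$. An agent who is among the first to be engaged belongs to $G$, so $k\geq1$. There are at least $n-k$ missed calls.

For $a\in G$, let $\sigma^a$ be the shortest prefix after which $a$ is engaged. In $\sigma^a$ she is neither the caller nor the callee of a missed call. So $\sigma^a\models K_a\Exp_A$ by Lemma~\ref{lem:unfold}, and Proposition~\ref{prop:count} applies. As missed calls are only made when everyone is an expert, no missed call is relevant. Therefore
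\[ |\sigma|\ \geq\ (2n-4+k)+(n-k)\ =\ 3n-4, \]
except synchronously for $n=4$, where we get $|\sigma|\geq7$.

For $n=3$, success takes three calls. An execution of three calls thus has no missed call. If it is super-successful, it satisfies $E\Exp_A$ by Lemma~\ref{lem:unfold}. Asynchronously this takes $1+\binom32=4$ calls by Corollary~\ref{cor:pairs}, so three are not enough.

We turn to the upper bounds. The bound $3n-4$ is from \cite{DGR}: after the $2n-3$ calls of Corollary~\ref{cor:one}, the other agents in turn call the super expert, unless they are already engaged. For $n=3$ asynchronously, both $a$ and $b$ are engaged after $ab;ac;ab$, since $b$ sees that $a$ has meanwhile spoken to $c$. One missed call by $c$ completes the execution. The sequences of Theorem~\ref{thm:sync} for $n=3$ and $n=4$ are
\[ pr;pq;qr \qquad\text{and}\qquad px;pr;pq;qr;px;qx;rx. \]
Only the calls $qx$ and $rx$ are made when everyone is an expert. Their callers have not been involved in a missed call, have not met $x$, and are not lucky about $x$ by Lemma~\ref{lem:luck}. So they are not engaged. Both sequences are therefore executions, and they are super-successful by Lemma~\ref{lem:unfold}.
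\end{proof}

\section{Other commonly known protocols}\label{sec:known}

\subsection{Termination}

We recall the terminology of \cite{DGR}. A finite execution is \emph{fair} if no further call is permitted. An infinite execution is \emph{fair} if every call that is permitted infinitely often is made infinitely often, and it is super-successful if one of its prefixes is. A protocol is \emph{super-successful} if all its fair executions are.

Say that a call $ab$ is \emph{productive} if $a$ lacks the secret of $b$, or if $a$ is an expert who has not met $b$.

\begin{lemma}\label{lem:progress}
Suppose that whenever $\sigma\not\models K_a\Exp_A$, some call $ab$ with $\sigma\models\prot_{ab}$ is productive after $\sigma$. Then known $\prot$ is super-successful, with and without engaged agents.
\end{lemma}
\begin{proof}
In either setting, if $a$ is not a super expert after an execution, then $K_a\Exp_A$ fails and a productive call by $a$ is permitted. So finite fair executions are super-successful.

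Suppose that an infinite fair execution has no super-successful prefix. From some point on, neither the secrets of the agents nor the set of pairs who have met changes. From then on the set of productive calls is fixed, and at every step one of them is permitted. Some such call is permitted infinitely often, so it is made. It either transfers a new secret or lets a new pair meet. This is a contradiction.
\end{proof}

\subsection{Results for the protocols PIG and LAST}

The protocol $\PIG$ permits a call if the caller considers it possible that the two agents have different sets of secrets:
\[ \PIG_{ab}:=\hat K_a\bigvee_{c\in A}\neg(S_ac\leftrightarrow S_bc). \]
The following result fills the gap in the overview table of \cite{DGR}.

\begin{theorem}\label{thm:pig}
Known $\PIG$ with engaged agents is super-successful.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:progress}. Let $\sigma\not\models K_a\Exp_A$. If $a$ lacks the secret of some $b$, then $ab$ is productive and $\PIG_{ab}$ holds. Otherwise $a$ is an expert, and considers possible a sequence after which she is an expert and some $b$ is not. Then $\PIG_{ab}$ holds, and $a$ has not met $b$.
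\end{proof}

We now improve on $3n-4$ by changing the protocol. We reserve two kinds of call, both of which the callee can recognise, for callers who know that all agents other than the callee are experts. The formula $\Two_{ab}:=S_ba\wedge\bigwedge_{c\notin\{a,b\}}\neg S_bc$ says that $b$ has exactly the secrets of $a$ and $b$.

\begin{definition}[Protocol LAST]
\[ \LAST_{ab}:=\Bigl(\hat K_a\Two_{ab}\ \vee\ (Cab\wedge K_a\Exp_b)\Bigr)\ \rightarrow\ K_a\bigwedge_{c\neq b}\Exp_c . \]
\end{definition}

This protocol is symmetric and epistemic. Note that the conjunction on the right includes $c=a$. So after a permitted call whose antecedent is true, everyone is an expert.

\begin{theorem}\label{thm:last}
Let $n\geq3$. With and without engaged agents, known $\LAST$ is super-successful and has a super-successful execution of at most $3n-5$ calls.
\end{theorem}
\begin{proof}
If $\Two_{ab}$ holds, then $b$ has spoken only to $a$, and $a$ had not spoken to a third agent before. So $\hat K_a\Two_{ab}$ implies that $b$ is the partner in the first call involving $a$.

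We first check the assumption of Lemma~\ref{lem:progress}. Let $\sigma\not\models K_a\Exp_A$. If $a$ lacks the secret of some $b$, there has been no call between them, so the antecedent of $\LAST_{ab}$ is false. Otherwise $a$ is an expert. Let $U$ be the non-empty set of agents $b$ with $\sigma\not\models K_a\Exp_b$. All calls $ab$ with $b\in U$ are productive. If $U=\{b\}$, the consequent of $\LAST_{ab}$ is true. If $|U|\geq2$, some $b\in U$ is not the first partner of $a$, and the antecedent of $\LAST_{ab}$ is false. So the protocol is super-successful.

For the short execution, name the agents $a,x_1,\dots,x_{n-1}$, and begin with the $2n-3$ calls
\[ ax_1;\dots;ax_{n-1};\quad ax_{n-2};\dots;ax_2;\quad ax_1 . \]
In the first two groups the antecedent is always false. Before the last call $a$ has met everyone but $x_1$, so the consequent is true. Nobody is engaged before that call, as $x_1$ is not an expert. So this is an execution, and after it $a$ is a super expert.

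Agent $x_1$ is a super expert too. In any $\LAST$-permitted sequence that gives him the same view, $\Two_{ax_1}$ holds just before the second call $ax_1$. So the antecedent is true there, and everyone is an expert afterwards. It remains to inform $x_2,\dots,x_{n-1}$ with $n-2$ calls.

Without engaged agents, continue with $ax_2;\dots;ax_{n-1}$. These calls are permitted, since the consequent is true. Consider any $\LAST$-permitted sequence that gives $x_i$ the resulting view. There, the last call $ax_i$ is preceded by an expert call $ax_i$. So $Cax_i\wedge K_a\Exp_{x_i}$ holds before it, and again everyone is an expert afterwards. Hence $x_i$ is a super expert.

With engaged agents, let $x_2,\dots,x_{n-1}$ in turn call $a$, unless they are already engaged. Agent $x_i$ has never called $a$, and knows that $a$ has all $n\geq3$ secrets. So the antecedent of $\LAST_{x_ia}$ is false and the call is permitted. It is missed, and $x_i$ becomes engaged.
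\end{proof}

\subsection{Results for arbitrary protocols}

Without a clock, Theorem~\ref{thm:last} can be improved by at most one call. The proof combines the principle of Chandy and Misra that asynchronous knowledge requires a chain of messages \cite{ChandyMisra} with the counting argument of Cooper et al.\ \cite{Cooper}. What has to be checked is that neither knowledge of the protocol nor missed calls get around this principle.

\begin{theorem}\label{thm:general}
Assume asynchrony and $n\geq4$, and let $\prot$ be any epistemic protocol, symmetric or not. Every super-successful execution of known $\prot$, with or without engaged agents, has at least $3n-6$ calls.
\end{theorem}
\begin{proof}
Let $\sigma$ be such an execution. A \emph{chain} is a non-empty subsequence of $\sigma$ in which consecutive calls share an agent. Fix an agent $a$. Let $\tau$ be the subsequence of all calls from which a chain leads to a call involving $a$.

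If a call belongs to $\tau$, then so do all earlier calls of both agents involved. The effect of a call, whether it is permitted, and whether it is missed, depend only on the views of these two agents and on which calls in those views were missed. By induction along $\tau$, these data are the same in $\tau$ as in $\sigma$. So $\tau$ is an execution that $a$ cannot distinguish from $\sigma$, and hence $\tau$ is successful.

Let $\kappa$ be the call of $\sigma$ after which $\Exp_A$ first holds, and let $b$ become an expert in $\kappa$. The view of $b$ in $\tau$ is an initial part of his view in $\sigma$, and $b$ is an expert after $\tau$. So $\kappa$ belongs to $\tau$. As $a$ was arbitrary, $\kappa$ and the calls after it form a connected graph on $A$. Hence at least $n-2$ calls follow $\kappa$, whose position is at least $2n-4$.
\end{proof}

With a clock, a known protocol can come within one call of the $2n-4$ that are needed for success alone. Consider the symmetric epistemic protocol
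\[ \ONE_{ab}:=\Bigl(K_a\bigwedge_{x\neq y}\neg Cxy\ \vee\ \bigvee_{c\neq a}Cac\Bigr)\wedge\Bigl(\neg S_ab\ \vee\ (\Exp_a\wedge\neg K_a\Exp_b)\Bigr). \]

\begin{proposition}\label{prop:one}
All fair executions of synchronous known $\ONE$, with or without engaged agents, have $2n-3$ calls and are super-successful.
\end{proposition}
\begin{proof}
After the first call, only its caller satisfies the first conjunct. She is involved in all calls, so she knows the sequence. She calls each other agent once, and then each of the $n-2$ non-experts once. Nobody is engaged before the end. All permitted sequences of length $2n-3$ are successful, and all agents know the length.
\end{proof}

\section{Conclusion and further research}\label{sec:conclusion}

Table~\ref{tab:overview} collects the bounds. For $\ANY$ the optimum is now known in all four settings and for all $n\geq3$. A clock saves one call without engaged agents, and from five agents on it saves nothing with them. Engaged agents reduce the number of calls from quadratic to linear, but a suitable commonly known protocol achieves this by itself.

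\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & asynchronous & synchronous\\
\midrule
$\ANY$ & $n-2+\binom n2$ \ \cite{DGR,Lucky} & $n-3+\binom n2$ \ (Theorem~\ref{thm:sync})\\[0.4em]
$\ANY$ with engaged agents & $3n-4$ \ (Theorem~\ref{thm:engaged}) & $3n-4$ \ (Theorem~\ref{thm:engaged})\\[0.4em]
best commonly known protocol, & $3n-6$ or $3n-5$ & $2n-4$ or $2n-3$\\
with or without engaged agents & (Theorems~\ref{thm:last} and~\ref{thm:general}) & (Proposition~\ref{prop:one})\\
\bottomrule
\end{tabular}
\caption{Length of the shortest super-successful executions for $n\geq5$.}\label{tab:overview}
\end{table}

We have not closed the two gaps of one call in the last row. We also do not know the optimum for known $\PIG$. Our lower bounds for $\ANY$ do not transfer to it directly, because the sequences built in Lemma~\ref{lem:standin} need not be $\PIG$-permitted.

\section*{Appendix A: Random executions}

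Engaged agents shorten the best execution of $\ANY$ by a factor of about $n/6$. Lemma~\ref{lem:luck} also shows that on average the factor is only two.

\begin{proposition}
Let each call of $\ANY$ be chosen uniformly from the permitted calls. As $n\to\infty$, the expected number of calls until everyone is a super expert is $n^2\ln n+O(n^2)$ without engaged agents, and $(\frac12+o(1))\,n^2\ln n$ with engaged agents.
\end{proposition}
\begin{proof}
Let $N=\binom n2$, and let $H_t$ be the $t$th harmonic number. With uniformly random calls, the expected time until everyone is an expert is $O(n\log n)$ \cite{BoydSteele}.

Without engaged agents it is enough that every pair has a call after that time. This takes $NH_N$ further calls in expectation. By Corollary~\ref{cor:pairs} it is necessary that $N-1$ different pairs have a call, which takes $N(H_N-1)$ calls in expectation. Both bounds are $n^2\ln n+O(n^2)$.

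With engaged agents, the process is the same up to the first time $T$ at which $K_a\Exp_A$ holds for some $a$ (Lemma~\ref{lem:unfold}). When $j$ agents are engaged, with $1\leq j<n$, the next call is missed with probability $j/(n-1)$, and then its caller becomes engaged. So at most $(n-1)H_{n-1}$ calls follow $T$ in expectation. It remains to estimate $\mathbb E\,T$.

Once everyone is an expert, it is enough that one fixed agent has a call with each of the others. So $\mathbb E\,T\leq NH_{n-1}+O(n\log n)=(1+o(1))N\ln n$.

By Lemma~\ref{lem:luck}, an agent is lucky about at most two others. So $T\geq\min_aW_a$, where $W_a$ is the time until $a$ has had $n-3$ different partners in a sequence of uniformly random calls. This is a sum of independent geometric variables with parameters $i/N$, for $3\leq i\leq n-1$. A geometric variable $X$ with parameter $\theta$ satisfies $\mathbb E\,e^{-tX}=\theta/(\theta+e^t-1)\leq\theta/(\theta+t)$ for $t>0$. Fix $0<\varepsilon<1$ and an integer $c\geq2/\varepsilon$. Markov's inequality with $t=c/N$ gives
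\[ \Pr\bigl(W_a\leq(1-\varepsilon)N\ln n\bigr)\ \leq\ n^{c(1-\varepsilon)}\prod_{i=3}^{n-1}\frac{i}{i+c}\ =\ O(n^{-c\varepsilon})\ =\ O(n^{-2}). \]
By a union bound over $a$, we get $\mathbb E\,T\geq(1-o(1))(1-\varepsilon)N\ln n$. As $\varepsilon$ was arbitrary, the result follows.
\end{proof}

\end{document}
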